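# The Baseline Does the Exploring: Minimax Regret for Plain Least-Squares Value Iteration in Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares value iteration for average-reward MDPs subtracts a reward baseline from its regression targets. The informed RLSVI algorithm of Tang et al. starts this baseline at the expert's mean reward and lets it drift to the learner's own. We ask how much of the expert's number should be kept. We strip the algorithm down to ridge regression and greedy action, and give weight $\alpha$ to the learner's average reward and $1-\alpha$ to the expert's. When the expert's number is the optimal gain, the worst-case regret exponent is $\max\{1/2,\alpha\}$. For every fixed $0<\alpha<1/2$, the leading term is the minimax rate $\tilde O(\sqrt{HSAT})$. This needs no bonus, confidence set, randomization or knowledge of the bias span $H$, and the policy may be refitted at every step. The choice $\alpha=0$ loses a factor $\sqrt A$. We also show that practical informed RLSVI can have linear regret, and we give a baseline rule that needs no expert.

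## 1 Introduction

Provably efficient reinforcement learning usually consists of an estimator and a separate device that makes the agent explore. The device may be a confidence set, a bonus or a random perturbation. In average-reward problems it is often combined with a bound on the bias span and a rule that keeps policy changes rare.

Tang et al. (2023) study average-reward learning with expert demonstrations. They bound the regret of an idealized posterior sampler. They also propose a practical approximation, informed RLSVI (iRLSVI), and leave its analysis open. It regresses $q(s,a)$ on
$$r-\rho+\max_{a'}\bar q(s',a'),$$
where $\bar q$ is a frozen target, and it adds a Gaussian prior, random perturbations and an imitation loss. The baseline $\rho$ stands in for the unknown optimal gain. It is initialized at the mean reward of the demonstration and then follows a moving average of the learner's rewards.

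The expert's mean reward is therefore soon forgotten. What happens if it is kept? We show that this one number, together with the ridge penalty that the Gaussian prior already supplies, is enough for minimax-optimal exploration. The weight it receives matters: at least one half is needed for $\sqrt T$ regret, and full weight is suboptimal.

**Related Work.** RLSVI is developed by Osband et al. (2019), and Russo (2019) gives worst-case bounds for episodic problems. In average-reward MDPs, Jaksch et al. (2010) prove the $\sqrt{HSAT}$ lower bound. It is matched by the optimistic algorithms of Zhang and Ji (2019), Boone and Zhang (2024) and Zamir et al. (2026). The last of these obtain a lower-order term $HS^2A$ when $H$ is known and $H^2S^3A$ when it is not. They also show that, without prior knowledge, this term cannot be brought below $H^2SA$.

The closest earlier idea comes from satisficing. With one state, our algorithm chooses the action with the largest cumulative reward in excess of $\rho$. Gilboa and Schmeidler (1996) study this rule with an adaptive aspiration level. Tamatsukuri and Takahashi (2019) prove finite regret for it when the level separates the two best arms. Bubeck et al. (2013) study bandits with a known optimal mean. Hajiabolhassan and Ortner (2025) obtain constant satisficing regret in MDPs using explicit exploration. Sun et al. (2022) observe that shifting rewards can act as optimism or pessimism in deep RL.

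Corrections of order $1/n$, like the one produced by the ridge penalty, appear in Szita and Lőrincz (2008), Tarbouriech et al. (2021) and Lee and Oh (2025). Those methods build optimism in explicitly. We also borrow a standard step from minimax analyses: splitting a fitted value into the true bias and a remainder whose total variance bounds itself.

**Main contributions.** (i) We prove a minimax-optimal frequentist regret bound for greedy ridge value iteration. To our knowledge, it is the first in average-reward MDPs for a method with no bonus, confidence set or randomization. (ii) Given the gain, the algorithm needs no span bound and has a lower-order term linear in $H$, below the quadratic barrier for learners without prior knowledge. (iii) We determine the exact regret exponent as a function of $\alpha$. (iv) We show that practical iRLSVI has linear regret on a one-state MDP, with its published hyperparameters. (v) We give a variant that needs no expert.

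## 2 Preliminaries

**Notations.** We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. There are $S$ states and at most $A$ actions per state, and $Z=SA$. The horizon is $T$, and $\iota=4\log(2ZT)$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides a fixed power of $\iota$.

**Problem formulation.** A state-action pair $z=(s,a)$ has reward $r(z)\in[0,1]$ and unknown transition law $P_z$. The learner follows one trajectory $z_t=(s_t,a_t)$ and receives $r_t=r(z_t)$.

**Assumption 2.1.** There are $g^\star\in[0,1]$, $H\ge1$ and $h:\mathcal S\to[0,H]$ such that the gaps
$$\Delta(z)=g^\star+h(s)-r(z)-P_zh$$
satisfy $\min_a\Delta(s,a)=0$ for every $s$.

This is the Bellman equation, and it holds in every weakly communicating MDP. Tang et al. write $\bar r^\star,v,\bar v$ for $g^\star,h,H$. The regret is $\mathfrak R_T=\mathbb E\sum_{t<T}(g^\star-r_t)$.

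**The ridge fit.** Without perturbations and imitation, the frozen-target loss of iRLSVI on the online data is proportional to
$$\sum_{i<t}\Big(q(z_i)-r_i+\rho-\max_a\bar q(s_{i+1},a)\Big)^2+\lambda\|q\|_2^2 .$$
Here $\lambda$ is the ratio of the noise variance to the prior variance. Let $n(z)$ be the number of samples of $z$ and $\bar P_z$ their empirical transition law, chosen arbitrarily if $n(z)=0$.

The map from $\bar q$ to the minimizer is a sup-norm contraction with modulus at most $t/(t+\lambda)$. We call its fixed point the *ridge fit*:
$$(n(z)+\lambda)\,q(z)=n(z)\big(r(z)-\rho+\bar P_zV\big),\qquad V(s)=\max_aq(s,a).\tag{1}$$
This is a discounted Bellman equation with pair-dependent discounts, so it can be solved by linear programming.

For a deterministic policy $\pi$, define $V^\pi$ by replacing the maximum in (1) with the action $\pi(s)$. Then $V=\max_\pi V^\pi$, and every greedy policy attains the maximum. Each $V^\pi$ is continuous and nonincreasing in $\rho$.

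## 3 The anchored LSVI algorithm for average-reward MDPs

The algorithm receives a target $g\in[0,1]$, such as the mean reward of a demonstration. Let $\bar r_t=t^{-1}\sum_{i<t}r_i$, with $\bar r_0=g$. The baseline follows the mixture $(1-\alpha)g+\alpha\bar r_t$. It may fall at any refit, but it may rise only at the *checkpoints*
$$b_0=1,\qquad b_{i+1}=\lceil(1+1/\iota)b_i\rceil .$$

> **Algorithm 1: Anchored LSVI**
>
> **Input:** target $g$; weight $\alpha\in[0,1]$; ridge weight $\lambda$; fixed refit times $0=t_1<t_2<\cdots$ that include the checkpoints and are at most $L$ apart.
>
> For $k=1,2,\dots$:
> 1. Set $m_k=(1-\alpha)g+\alpha\bar r_{t_k}$.
> 2. Set $\rho_k=m_k$ if $k=1$ or $t_k$ is a checkpoint. Otherwise set $\rho_k=\min\{\rho_{k-1},m_k\}$.
> 3. Compute the ridge fit with baseline $\rho_k$.
> 4. Act greedily until $t_{k+1}$, breaking ties toward the lowest index.

To see why this explores, rewrite (1) for a visited greedy pair:
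$$\rho+V(s)=r(z)+\bar P_zV-\frac{\lambda V(s)}{n(z)} .$$
When the data suggest that the baseline cannot be met, $V$ is negative and the last term is a bonus. When they suggest that it can, the term is a penalty. The regression sets both the sign and the size of this term.

### 3.1 Baseline dependent bound

Throughout this section we assume, for a sufficiently large absolute constant $C_0$, that
$$\lambda\ge C_0(S+L)SA\,\iota^5.\tag{2}$$

**Theorem 3.1.** Let $d=g^\star-g$ and $\chi=\min\{1/\alpha,SA\}$. Algorithm 1 satisfies
$$\mathfrak R_T\le\Big(1+\frac{C}{1+(1-\alpha)\iota}\Big)d^+T+\tilde O\Big(\chi d^-T+\sqrt{\chi HSAT}+(\lambda HSA)^{1-\alpha}T^{\alpha}\Big).$$

The proof is in Appendix A. Informally, a baseline at distance $\epsilon$ below $g^\star$ costs about $\epsilon$ per step, and it limits the cost of exploration to $\tilde O(HSA/\epsilon)$. When $g=g^\star$, the mixture sets $\epsilon\approx\alpha R(t)/t$, where $R(t)$ is the regret so far. This feedback tunes $\epsilon$ without knowing $H$. It also makes past regret compound at rate $R'=\alpha R/t$, which produces the term $T^\alpha$.

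**Corollary 3.2.** Let $g=g^\star$, and take equality in (2) with $L$ constant. For every fixed $\alpha\in(0,1/2)$, the leading term of the regret is $\tilde O(\sqrt{HSAT})$. For $\alpha=1/\iota$,
$$\mathfrak R_T\le\tilde O\big(\sqrt{HSAT}+HS^3A^2\big).$$

**Remark 3.3.** The leading term is optimal even among learners that know $g^\star$, because all MDPs in the hard family of Jaksch et al. (2010) have the same optimal gain. Up to logarithms, the second term improves on the span-agnostic term $H^2S^3A$ of Zamir et al. (2026) when $H>A$. It falls below their $H^2SA$ lower bound when $H>S^2A$, which is possible because the gain is given.

The next result requires no model of the expert.

**Corollary 3.4.** Let $g$ be the mean reward of an $N$-step demonstration by any expert, and let $\Delta_E$ be the expected average gap of that demonstration. With $\alpha=1/\iota$ and $\lambda,L$ as in Corollary 3.2,
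$$\mathfrak R_T\le(1+C/\iota)\Delta_ET+\tilde O\Big(T\sqrt{H/N}+\sqrt{HSAT}+HS^3A^2\Big).$$
For the softmax expert of Tang et al. with exact values and deliberateness $\beta(s)\ge\beta$, we have $\Delta_E\le(\log A)/\beta$.

### 3.2 Learning without an expert

The fitted values can also tell the learner when its baseline is too high. Fix $B>0$, put $\rho_0=1$, and replace steps 1 and 2 by
$$\rho_k=\max\{\rho\in[0,\rho_{k-1}]:\text{the ridge fit with baseline }\rho\text{ has }\min_sV(s)\ge-B\}.\tag{3}$$
The set is nonempty because $V\ge0$ when $\rho=0$.

**Theorem 3.5.** If $B\ge4H$, then rule (3) gives
$$\mathfrak R_T\le C\iota\Big(\frac{HT}{\lambda B}+SA\lambda B\Big).$$

If $H$ is known, the choice $\lambda B=\sqrt{HT/(SA)}+4\lambda H$ gives regret $O(\iota\sqrt{HSAT}+\iota\lambda HSA)$. If neither $H$ nor $g^\star$ is known, the choice $\lambda B=\sqrt{T/(SA)}$ gives $O(\iota H\sqrt{SAT})$ once $T\ge16\lambda^2H^2SA$.

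## 4 Lower bounds

### 4.1 The dependence on the weight is sharp

**Theorem 4.1.** Run Algorithm 1 with $g=g^\star$, any $\lambda>0$ and $T\ge4$.

(a) For every $\alpha\in[1/2,1]$ and every $L$, there is a one-state MDP with $O(\log^2T)$ actions on which $\mathfrak R_T\ge T^\alpha/e$.

(b) For $\alpha=0$, $L=1$ and every $A\ge2$, there is a two-state MDP with $H=1$ on which $\mathfrak R_T\ge c\min\{T,A\sqrt T\}$.

Take $g,\lambda,L$ as in Corollary 3.2. Over MDPs whose size and span are polylogarithmic in $T$, the worst-case regret of Algorithm 1 is then
$$T^{\max\{1/2,\,\alpha\}+o(1)}.$$
This combines Theorem 3.1, part (a) and the minimax lower bound. Part (b) shows that freezing the baseline at the exact optimal gain loses a factor $\sqrt A$ against the minimax rate.

### 4.2 Informed RLSVI can have linear regret

The moving-average baseline of iRLSVI corresponds to $\alpha=1$. Its perturbations do not repair this.

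We consider the frozen-target algorithm of Tang et al. (their Algorithm 3), including its noise and imitation loss. We use the tabular parametrization $q(s,a;\theta)=\theta_{s,a}$, noise variance $\sigma^2$, prior covariance $(\sigma^2/\lambda)I$ and a constant moving-average rate. Episodes have constant length $L$. The target is updated every $M$ steps, where $M$ is a multiple of $L$.

**Theorem 4.2.** Suppose $M\ge100\lambda$. Consider one state with three actions, whose rewards are $1/2,1/2,1$. For every offline dataset that omits action 3, and every initial baseline in $[0,1]$, iRLSVI never plays action 3 with positive probability. Hence $\liminf_T\mathfrak R_T/T>0$.

The published values $M=1000$ and $\lambda=1$ satisfy the condition. A softmax expert with finite $\beta$ omits action 3 with positive probability. The conclusion holds even if the baseline is initialized at $g^\star$.

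## 5 Conclusions

The reward baseline in average-reward value regression controls exploration. Under a ridge penalty, a baseline anchored mostly to the optimal gain makes greedy learning minimax optimal. A baseline that gives more than half its weight to the learner's own rewards loses the $\sqrt T$ rate.

**Limitations and future work.** The upper bounds concern tabular MDPs and converged targets. They require a ridge weight much larger than the one used by Tang et al., and we do not know the smallest weight that suffices. Algorithm 1 uses only the mean reward of the demonstration, so its bound remains linear in $T$ for fixed $N$; rule (3) avoids this. Theorem 4.1(a) uses the fixed tie-breaking order, and the probability in Theorem 4.2 may be very small. We report no experiments.

## Appendix A. Proof of Theorem 3.1

### A.1 Concentration and variance

Generate the successors of each pair from an independent i.i.d. sequence. For the empirical law of its first $n$ entries, consider the inequalities
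$$\sum_y\Big(\sqrt{\bar P_z(y)}-\sqrt{P_z(y)}\Big)^2\le\frac{S\iota}{n},\tag{4}$$
$$|(\bar P_z-P_z)h|\le\sqrt{\frac{2\iota\min\{\operatorname{Var}_{P_z}h,\operatorname{Var}_{\bar P_z}h\}}{n}}+\frac{3H\iota}{n}.\tag{5}$$
The left side of (4) is at most $\mathrm{KL}(\bar P_z\|P_z)$. This divergence exceeds $x$ with probability at most $(n+1)^Se^{-nx}$ (Cover and Thomas, Theorem 11.2.1). Inequality (5) fails with probability at most $5e^{-\iota}$, by Bernstein's inequality and its empirical version (Audibert et al., Theorem 1).

Let $T'$ be the first time at which (4) or (5) fails for a visited pair at its current count, capped at $T$. This is a stopping time. A union bound gives $\mathbb P(T'<T)\le ZT(T+6)e^{-\iota}\le T^{-2}$.

Write $\bar P-P=2\sqrt P(\sqrt{\bar P}-\sqrt P)+(\sqrt{\bar P}-\sqrt P)^2$. By Cauchy–Schwarz, (4) implies, for every function $f$,
$$|(\bar P_z-P_z)f|\le2\sqrt{\frac{S\iota\operatorname{Var}_{P_z}f}{n}}+\frac{S\iota(\max f-\min f)}{n}.\tag{6}$$

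Put $f_0=H-h$. Then $f_0(s)-P_zf_0=g^\star-r(z)-\Delta(z)\le1$, so
$$\operatorname{Var}_{P_z}h\le P_zf_0^2-f_0(s)^2+2H.$$
On an interval between stopping times, of length at most $\ell$, it follows that
$$\mathbb E\sum_t\operatorname{Var}_{P_{z_t}}h\le H^2+2H\ell,\tag{7}$$
also conditionally on the history at its start.

### A.2 The range of the ridge fit

**Lemma A.1.** At a time $t<T'$, let $V$ be the ridge fit with baseline $\rho=g^\star-\epsilon$. For every $\zeta\in(0,1]$,
$$-2H-\frac{t(\zeta-\epsilon)^++10H\iota/\zeta}{\lambda}\le V\le2H+\frac{t(\zeta+\epsilon)^++10H\iota/\zeta}{\lambda}.$$

*Proof.* Fix $z=(s,a)$ with $n=n(z)\ge1$, and let $x=|(\bar P_z-P_z)h|$. Since $f_0(s)-\bar P_zf_0\le1+x$,
$$\operatorname{Var}_{\bar P_z}h\le\bar P_zf_0^2-f_0(s)^2+2H(1+x).$$
By (5), $x\le\frac{\zeta}{4H}\operatorname{Var}_{\bar P_z}h+\frac{5H\iota}{\zeta n}$. Combining the two gives
$$x\le\bar P_z\psi-\psi(s)+\zeta+\frac{10H\iota}{\zeta n},\qquad\psi=\frac{\zeta f_0^2}{2H}\in[0,H/2].\tag{8}$$
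We also have
$$r(z)-\rho+\bar P_zh-h(s)=\epsilon-\Delta(z)+(\bar P_z-P_z)h.\tag{9}$$

For the lower bound, let $\phi=h+\psi$, let $s$ minimize $V-\phi$, and choose $a$ with $\Delta(s,a)=0$. By (1), (8) and (9),
$$\lambda V(s)\ge n\big(r(z)-\rho+\bar P_zV-V(s)\big)\ge n\big(r(z)-\rho+\bar P_z\phi-\phi(s)\big)\ge n(\epsilon-\zeta)-\frac{10H\iota}{\zeta}.$$
If $n=0$, then $V(s)\ge0$ and the resulting bound still holds. Since $n\le t$ and $\phi$ has span at most $2H$, the lower bound follows at every state.

For the upper bound, let $\phi=h-\psi$, let $s$ maximize $V-\phi$, and choose a greedy action. The first inequality above becomes an equality and the second reverses. Using $\Delta\ge0$ gives $\lambda V(s)\le n(\epsilon+\zeta)+10H\iota/\zeta$. ∎

### A.3 The effect of one transition

The next lemma is the reason frequent refits are harmless.

**Lemma A.2.** Fix a time $t<T'$, a baseline $\rho$ and a policy $\pi$, and write $V=V^\pi$. Add one transition from $z=(s,\pi(s))$ to $y$, and let $V'$ be the new value of $\pi$. Put
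$$\delta(y)=r(z)-\rho+V(y)-V(s).$$
Then $\|V'-V\|_\infty\le|\delta(y)|/\lambda$. Moreover, $V'(y)=V(y)+\gamma(y)\delta(y)$ for a function $\gamma$ satisfying
$$0\le\gamma\le\frac1\lambda,\qquad\operatorname{Var}_{P_z}\gamma\le\frac{12}{\lambda\max\{n(z),1\}}.$$

*Proof.* Let $K$ be the matrix whose row $x$ is $(n_x+\lambda)e_x^\top-n_x\bar P_{x,\pi(x)}$, where $n_x=n(x,\pi(x))$. Then $(KV)(x)=n_x(r(x,\pi(x))-\rho)$.

We have $K^{-1}\ge0$ and $K\mathbf 1=\lambda\mathbf 1$. Thus $w=K^{-1}e_s$ satisfies $0\le w\le1/\lambda$. Row $x\ne s$ of $Kw=e_s$ gives $w(x)\le\frac{n_x}{n_x+\lambda}\max w$, so $w$ is largest at $s$. Put $\omega=w(s)-w\in[0,1/\lambda]$.

The new matrix is $K'=K+e_s(e_s-e_y)^\top$. It satisfies
$$K'(V'-V)=\delta(y)e_s,\qquad K'w=(1+\omega(y))e_s.$$
Therefore $V'-V=\delta(y)w/(1+\omega(y))$, and we may take $\gamma=w/(1+\omega)$.

It remains to bound the variance, which is immediate if $n=n(z)=0$. Otherwise, row $s$ reads $\lambda w(s)+n\bar P_z\omega=1$. Since $P\le2\bar P+2(\sqrt P-\sqrt{\bar P})^2$, inequality (4) gives
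$$P_z\omega\le\frac2n+\frac{2S\iota}{\lambda n}\le\frac3n.$$
Finally, $0\le w(s)-\gamma\le2\omega$, so $\operatorname{Var}_{P_z}\gamma\le4P_z\omega^2\le12/(\lambda n)$. ∎

### A.4 Regret while the baseline does not rise

Let $\epsilon_t$ be $g^\star$ minus the baseline in force at time $t$.

**Lemma A.3.** Let $\tau\le\tau'\le T'$ be stopping times, where $\tau$ is a refit time and $\tau'-\tau\le\ell$. Suppose that the baseline does not increase on $[\tau,\tau')$. Suppose also that every fit made in this interval satisfies $-B\le V\le U$, where $H\le B\le U$ are determined at time $\tau$. Then, conditionally on the history at $\tau$,
$$\mathbb E\sum_{t=\tau}^{\tau'-1}\Delta(z_t)\le\Big(1+\frac1\iota\Big)\mathbb E\sum_{t=\tau}^{\tau'-1}\epsilon_t^++\frac{\lambda U}{12\iota^2}+C\iota\Big(\sqrt{HZ\ell}+Z\lambda B\Big).$$

*Proof.* All sums are over $[\tau,\tau')$. Let $V_t$ be the value of the policy in force, under the baseline in force, computed from the first $t$ transitions. Let $V_t'$ be the same value after adding transition $t$. Refitting and lowering the baseline can only increase values. Hence $V_{t+1}\ge V_t'$ whenever $t+1<\tau'$.

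At most $L\le\lambda/5$ transitions are added between fits. By Lemma A.2 and induction, each changes the value by at most $5U/\lambda$. Thus
$$-B'\le V_t,V_t'\le2U,\qquad B'=B+5LU/\lambda\le2U,\qquad|\delta|\le5U.$$

*Step 1: a potential.* Define
$$u_t=V_t-h,\qquad X_t=u_t(s_t)+3U,\qquad Y_t=(V_t'-h)(s_{t+1})-u_t(s_t).$$
Both $X_t$ and $X_t+Y_t$ lie in $[0,5U]$, and $X_{t+1}\ge X_t+Y_t$ within the interval. Telescoping gives
$$\sum_tY_t\le5U,\qquad\sum_t(2X_tY_t+Y_t^2)\le25U^2.\tag{10}$$

*Step 2: its drift.* Write $P=P_{z_t}$, and let $\operatorname{sd}_t$ denote standard deviation under $P$. Let $n_t$ be the larger of $1$ and the current count of $z_t$. By Lemma A.2,
$$Y_t=u_t(s_{t+1})-u_t(s_t)+(\gamma\delta)(s_{t+1}).\tag{11}$$
The definitions of $\Delta$ and $\delta$ then give
$$\mathbb E_tY_t=\Delta(z_t)-\epsilon_t+(1+P\gamma)P\delta+\operatorname{Cov}_P(\gamma,V_t).$$
If $z_t$ has been visited, (1) gives
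$$P\delta=(P-\bar P_{z_t})V_t+\frac{\lambda V_t(s_t)}{n_t}.$$
Otherwise we use $P\delta\ge-5U$.

Split $V_t=h+u_t$. Apply (5) to $h$, (6) to $u_t$, and the variance bound of Lemma A.2 to the covariance. This yields $\mathbb E_tY_t\ge\Delta(z_t)-\epsilon_t-\mathrm{err}_t$, where
$$\mathrm{err}_t=C\left(\sqrt{\frac\iota{n_t}}\operatorname{sd}_t(h)+\sqrt{\frac{S\iota}{n_t}}\operatorname{sd}_t(u_t)+\frac{S\iota U+\lambda B'}{n_t}\right).$$
Put $\mathcal D=\mathbb E\sum\epsilon_t^+$ and $\mathcal E=\mathbb E\sum\mathrm{err}_t$. Taking expectations in (10), and using $\Delta\ge0$, gives
$$\mathbb E\sum\Delta(z_t)\le\mathcal D+\mathcal E+5U,\qquad\mathbb E\sum Y_t^2\le25U^2+10U(\mathcal D+\mathcal E).\tag{12}$$

*Step 3: the variances.* Let $\mathcal V_h=\mathbb E\sum\operatorname{sd}_t(h)^2$ and $\mathcal V_u=\mathbb E\sum\operatorname{sd}_t(u_t)^2$. Writing $\gamma\delta=\gamma(\delta-P\delta)+\gamma P\delta$ in (11) gives
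$$\operatorname{sd}_t(u_t)\le\sqrt{\mathbb E_tY_t^2}+\frac{\operatorname{sd}_t(u_t)+\operatorname{sd}_t(h)}{\lambda}+5U\sqrt{\frac{12}{\lambda n_t}}.$$
On every trajectory, $\sum1/n_t\le Z(2+\log T)\le Z\iota\le\lambda$. Hence (12) implies
$$\mathcal V_u\le C\big(U^2+U(\mathcal D+\mathcal E)+\mathcal V_h/\lambda^2\big).$$
By Cauchy–Schwarz,
$$\mathcal E\le C\Big(\iota\sqrt{Z\mathcal V_h}+\iota\sqrt{SZ\mathcal V_u}+Z\iota(S\iota U+\lambda B+LU)\Big).$$
Substitute (7) and the bound on $\mathcal V_u$, and use
$$C\iota\sqrt{SZU(\mathcal D+\mathcal E)}\le\frac{\mathcal D+\mathcal E}{2\iota}+C^2SZ\iota^3U.$$
Solving for $\mathcal E$ gives
$$\mathcal E\le\frac{\mathcal D}{\iota}+C(S+L)Z\iota^3U+C\iota\big(\sqrt{HZ\ell}+Z\lambda B\big).$$
These constants do not depend on $C_0$ once $C_0\ge5$. Taking $C_0$ large in (2) and using (12) proves the lemma. ∎

### A.5 The feedback from the baseline

Let $T_0=\lambda HZ$. If $T\le2T_0$, the theorem follows from $\mathfrak R_T\le T$, so assume otherwise. Define
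$$G(t)=\sum_{i<t\wedge T'}\Delta(z_i),\qquad R(t)=\sum_{i<t\wedge T'}(g^\star-r_i).$$
Their difference is
$$R(t)-G(t)=h(s_{t\wedge T'})-h(s_0)-\sum_{i<t\wedge T'}\big(h(s_{i+1})-P_{z_i}h\big).\tag{13}$$

Fix a checkpoint $b\in[T_0,T)$. Let $b'\le2b$ be the next checkpoint, capped at $T$. Put $Q=\max_{t\le b'}|R(t)-G(t)|$. Doob's inequality and (7) give $\mathbb EQ\le C\sqrt{Hb}$.

At a refit time $t_k<T'$ in this block,
$$g^\star-m_k=(1-\alpha)d+\alpha R(t_k)/t_k.\tag{14}$$
On $[b,b'\wedge T')$, the margin $\epsilon_t$ is the running maximum of (14). It is therefore nondecreasing, and
$$-d^--Q/b\le\epsilon_t\le\bar\epsilon:=(1-\alpha)d^++\alpha\frac{G(b')+Q}{b}.\tag{15}$$

Set
$$\epsilon_*=\sqrt{\frac{HZ}{\chi b}}\in\big[\sqrt{H/b},\,1\big],\qquad F(b)=T_0+\sqrt{\chi HZb}+\chi d^-b.$$
Split the block into an initial interval where $\epsilon_t<\epsilon_*$, followed by intervals where $2^j\epsilon_*\le\epsilon_t<2^{j+1}\epsilon_*$ for $j\ge0$. At most $\iota$ of these are nonempty. Each nonempty one begins at a refit time that is a stopping time.

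*The initial interval.* Suppose first that $\chi=1/\alpha$. At the last refit of this interval, (14) gives $R(t_k)\le2\chi b(\epsilon_*+d^-)$. The interval ends at most $L$ steps later. The sum of its gaps is thus at most
$$2\chi b(\epsilon_*+d^-)+L+Q,$$
whose expectation is $O(F(b))$.

Otherwise $\chi=Z$. By Lemma A.1 with $\zeta=\epsilon_*$, Lemma A.3 applies with
$$\lambda B=\lambda U=2\lambda H+10H\iota/\epsilon_*+2b(2\epsilon_*+\epsilon_b^-).$$
By (15), the expected sum of gaps is $\tilde O(F(b))$.

*The other intervals.* On interval $j$, Lemma A.1 with $\zeta=\epsilon_*$ allows
$$\lambda B=2\lambda H+10H\iota/\epsilon_*,\qquad\lambda U=\lambda B+6b\,2^j\epsilon_*.$$
Here $Z\lambda B=\tilde O(F(b))$. The sum of $2^j\epsilon_*$ over the nonempty intervals is at most $2\bar\epsilon$.

Applying Lemma A.3 to each of these intervals and adding the initial one gives
$$\mathbb EG(b')-\mathbb EG(b)\le\Big[\Big(1+\frac1\iota\Big)(b'-b)+\frac b{\iota^2}\Big]\mathbb E\bar\epsilon+\tilde O(F(b)).$$

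*Solving the recursion.* Let $x=(b'-b)/b\le2/\iota$ and $x'=x+3/\iota^2$. The bracket above is at most $bx'$. Put $\Gamma(t)=\mathbb EG(t)-d^+t$. Substituting (15) gives
$$(1-\alpha x')\Gamma(b')\le\Gamma(b)+\frac{Cd^+b}{\iota^2}+\tilde O(F(b)).$$
Since $T>T_0\ge C_0$, we may assume $\iota\ge8$. Then
$$(1-\alpha x')^{-1}\le(b'/b)^\alpha e^{C/\iota^2}.$$
There are at most $\iota^2$ checkpoints before $T$. At the first one with $b\ge T_0$, identity (13) gives $\Gamma(b)\le b+H\le3T_0$. Iterating,
$$\Gamma(T)\le C\sum_b\Big(\frac Tb\Big)^\alpha\Big(\frac{d^+b}{\iota^2}+\tilde O(F(b))\Big),$$
where the sum is over checkpoints in $[T_0,T)$.

Consecutive checkpoints have ratio at least $1+1/\iota$, so
$$\frac1{\iota^2}\sum_b\Big(\frac bT\Big)^{1-\alpha}\le\frac C{1+(1-\alpha)\iota}.$$
Moreover,
$$\Big(\frac Tb\Big)^\alpha F(b)\le C\Big(T_0^{1-\alpha}T^\alpha+\sqrt{\chi HZT}+\chi d^-T\Big).$$
For $\alpha\le1/2$ this is immediate from $T_0\le b\le T$. For $\alpha>1/2$, use also $\chi\le2$ and $HZ\le T_0$.

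Finally, (13) and $\mathbb P(T'<T)\le T^{-2}$ give $\mathfrak R_T\le\mathbb EG(T)+H+1$. This proves the theorem. ∎

## Appendix B. Proofs of the corollaries and Theorem 3.5

**Corollary 3.2.** Set $d=0$ in Theorem 3.1. For $\alpha=1/\iota$, use $\chi\le\iota$ and $T^{1/\iota}\le e^{1/4}$. ∎

**Corollary 3.4.** Apply (13), without stopping, to the demonstration. It writes $g^\star-g$ as the nonnegative average gap plus an error. By (7), the expected absolute error is at most
$$\frac{H+\sqrt{H^2+2HN}}{N}\le3\sqrt{H/N}\qquad(N\ge H).$$
Thus $\mathbb Ed^+\le\Delta_E+3\sqrt{H/N}$ and $\mathbb Ed^-\le3\sqrt{H/N}$. Both bounds are trivial if $N<H$. Now apply Theorem 3.1 conditionally on the demonstration.

For a softmax policy $\pi$,
$$\beta(s)\sum_a\pi(a|s)\Delta(s,a)=\operatorname{Entropy}(\pi(\cdot|s))-\log\sum_ae^{-\beta(s)\Delta(s,a)}\le\log A.$$
This gives the last claim. ∎

**Theorem 3.5.** Put $\zeta=20H\iota/(\lambda B)\le1$. Before $T'$, Lemma A.1 shows that the fit with baseline $g^\star-\zeta$ satisfies $V\ge-2H-B/2\ge-B$. By induction, rule (3) therefore keeps $\epsilon_t\le\zeta$.

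The rule enforces $V\ge-B$, and Lemma A.1 gives $V\le U:=B+2\zeta T/\lambda$. The baseline never rises, so Lemma A.3 applies to all of $[0,T')$. Hence
$$\mathfrak R_T\le C\zeta T+C\iota\big(\sqrt{HZT}+Z\lambda B\big).$$
The claim follows from $\sqrt{HZT}\le HT/(\lambda B)+Z\lambda B$. ∎

## Appendix C. Proof of Theorem 4.1

**Part (a).** Let $\xi=1/\log T$ and $A=2+\lceil\log T\log(2T)\rceil$. Action $a$ has reward $1-\Delta_a$, where
$$\Delta_a=(1-\xi)^{a-1}\quad(a<A),\qquad\Delta_A=0.$$
Let $R(t)$ be the regret after $t$ steps, which is deterministic.

With one state, (1) gives $(n_a+\lambda)(q(a)-V)=n_a(\epsilon_t-\Delta_a)-\lambda V$. The greedy actions are therefore the maximizers of $n_a(\epsilon_t-\Delta_a)$, and an untried action has index zero. So actions are first tried in order. Action $a+1$ is first tried at time $t_0$ only if
$$\Delta_a>\epsilon_{t_0}\ge\alpha R(t_0)/t_0.$$
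Since $R(t_0)\ge1$ and $\Delta_{A-1}\le1/(2T)$, action $A$ is never tried.

Put $\alpha'=\alpha(1-\xi)$. From $t_0$ until the next new action, every gap is at least $\Delta_{a+1}\ge\alpha'R(t_0)/t_0$. By concavity,
$$R(t)\ge R(t_0)\Big(1+\alpha'\frac{t-t_0}{t_0}\Big)\ge R(t_0)\Big(\frac t{t_0}\Big)^{\alpha'}$$
throughout that period. While only action 1 has been tried, $R(t)=t$. Induction gives $R(T)\ge T^{\alpha'}\ge T^\alpha/e$.

**Part (b).** The initial state $x$ has $A-1$ self-loops of reward zero. It also has an action *go*, of reward zero, which moves to $y$ with probability $1/2$ and otherwise stays. State $y$ has one action, which earns $1$ and returns to $x$. Then $\rho=g^\star=1/3$, $h(x)=0$ and $h(y)=2/3$. Each self-loop has gap $1/3$.

Suppose *go* is chosen after $n$ earlier uses, of which $k$ reached $y$. Equation (1) gives
$$\lambda V(x)=-n/3+k(V(y)-V(x)),\qquad\lambda V(y)=2k/3+k(V(x)-V(y)).$$
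Thus $\lambda(V(x)+V(y))=(2k-n)/3$ and $V(y)=\frac k{k+\lambda}(2/3+V(x))$. If $2k<n$, these identities force $V(x)<0$ and $V(y)\ge V(x)$. Hence $\lambda V(x)\le(2k-n)/6$.

For each self-loop $a$, equation (1) also gives $\lambda V(x)\ge-n_a/3$. So every self-loop has already been played at least $(n-2k)/2$ times.

Take $n=\lfloor T/4\rfloor$, and generate the outcomes of *go* in advance. With probability at least $c$, the first $n$ outcomes satisfy $n-2k\ge\sqrt n$. On this event there are two cases.

- If *go* is used at least $n+1$ times, there are at least $(A-1)\sqrt n/2$ self-loop plays.
- Otherwise there are at least $T-2n\ge T/2$ self-loop plays.

Since $h(s_0)=0$, the regret is at least the expected sum of gaps. This proves the claim. ∎

## Appendix D. Proof of Theorem 4.2

In this appendix, constants in $O(\cdot)$ may depend on the hyperparameters and on the offline sample size $N$.

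**The update.** Consider an episode starting at time $t$, before action 3 has been played. Let $v$ be the largest coordinate of the frozen target and $\tilde r_t$ the baseline. Let $n_a$ count offline and online uses of action $a$. Put $\nu_a=n_a+\lambda$ and $\nu=\nu_1+\nu_2=N+t+2\lambda$.

Stationarity of the randomized loss in $\theta_a$ gives
$$\theta_a=v-\frac{\lambda v}{\nu_a}+\frac{\sigma\xi_a}{\sqrt{\nu_a}}+\frac{F_a}{\nu_a},\qquad F_a=n_a(1/2-\tilde r_t)-\sigma^2\partial_a\mathcal L_{\rm IL}.\tag{16}$$
The $\xi_a$ are fresh independent standard normals. The imitation loss is
$$\mathcal L_{\rm IL}=\sum_{i<N}w_i\Big(\log\sum_ae^{\beta\theta_a}-\beta\theta_{\bar a_i}\Big),$$
where $\bar a_i$ are the demonstrated actions and the $w_i$ are fresh exponential weights. The parameter $\beta\ge0$ carries a penalty $\lambda_2\beta$.

Let $W=\sum_iw_i$. Comparing the optimal $\beta$ with $\beta=0$ gives $\beta\le W\log3/\lambda_2$. Hence $|\partial_a\mathcal L_{\rm IL}|\le W^2\log3/\lambda_2$. The baseline converges geometrically to $1/2$, so $|F_a|=O(1+W^2)$, which has a bounded second moment. Action 3 is absent from the data, so $F_3\le0$ and $\theta_3\le\sigma\xi_3/\sqrt\lambda$.

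**A region that persists.** Call an episode *regular* if, at its start,
$$\nu_1,\nu_2\ge\nu/5,\qquad1\le\frac{Mv}{\sigma\sqrt\nu}\le3.$$
In a regular episode, $0\le\lambda v/\nu_a\le0.15\sigma/\sqrt\nu$ for $a=1,2$. The difference of their Gaussian terms in (16) has standard deviation between $2\sigma/\sqrt\nu$ and $2.5\sigma/\sqrt\nu$. The expected maximum of those two terms is that standard deviation divided by $\sqrt{2\pi}$.

For large $\nu$, conditionally on the past, it follows that:

1. Each of $\theta_1>\theta_2$ and $\theta_2>\theta_1$ has probability at least $0.4$.
2. The variable $\max\{\theta_1,\theta_2\}-v$ has mean in $[0.6,1.1]\,\sigma/\sqrt\nu$ and second moment $O(1/\nu)$.
3. The event $\theta_3\ge\max\{\theta_1,\theta_2\}$ has probability $O(\nu^{-2})$. To see this, compare both sides with $v/2$, using item 2 and the Gaussian tail.

Suppose that, just after a target update, $\nu=\nu_0$ is large and
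$$\nu_1,\nu_2\ge0.4\nu_0,\qquad1.5\le\frac{Mv}{\sigma\sqrt{\nu_0}}\le2.5.\tag{17}$$
From then on, run the process with action 3 excluded from action selection and from the target maximum. Stop it at its first irregular episode. By item 3, it differs from the actual process before that episode with probability $O(1/\nu_0)$.

By item 1, the initial value plus the accumulated conditional mean increments of each of $\nu_1,\nu_2$ is at least $0.4\nu$. One target update occurs every $M$ steps. By item 2, the accumulated conditional mean increments of $v$ therefore lie in
$$[1.2,2.2]\cdot\frac{\sigma(\sqrt\nu-\sqrt{\nu_0})}{M},$$
up to an error $O(\nu_0^{-1/2})$. Leaving the regular region thus requires a martingale deviation of at least $0.2\nu$ in a count, or of at least $0.1\sigma\sqrt\nu/M$ in $v$.

The Hájek–Rényi inequality states that a martingale $J_i$ with $J_0=0$ satisfies
$$\mathbb P(\exists i:|J_i|\ge c_i)\le\sum_i\frac{\mathbb E(J_i-J_{i-1})^2}{c_i^2}$$
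for positive nondecreasing $c_i$. The increments have variance $O(1)$ for the counts and $O(1/\nu)$ for $v$. In both cases the sum is $O(1/\nu_0)$. For large $\nu_0$, given (17), action 3 is therefore never played with probability at least $1/2$.

**Reaching the region.** The Gaussian perturbations have full support, and $W$ is arbitrarily small with positive probability. So in each episode, conditionally on the past, $\theta$ falls in any prescribed open set with positive probability.

Prescribe finitely many episodes that alternate between actions 1 and 2, with largest coordinate close to $2\sigma\sqrt{\nu_0}/M$. For large $\nu_0$, this reaches (17) without playing action 3. Action 3 is thus never played with positive probability, and on that event the regret is $T/2$ for every $T$. ∎
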